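# The Asymptotic Price of Not Knowing a Convex Delay Sensitive Reward in Queuing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a preemptive single server queue with known job sizes, where every job earns the same convex non-increasing function of its sojourn time. The loss of a schedule is its shortfall from the reward at zero delay. We ask how close a discipline that does not know the reward function can come to the least possible loss on every arrival sequence, allowing an additive constant multiple of the loss incurred without waiting. The critical factor is $e$ for unrestricted sizes. For each finite set of integer sizes, it is the value of a finite bidding game. No smaller factor is possible, even for exponential rewards and a randomized server that knows all arrivals in advance. A deterministic online discipline achieves every larger factor. In contrast, shortest predicted sojourn time (SPST) achieves no finite factor when sizes are unrestricted.

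## I. Introduction

In many queues, a job loses value while it waits. A stored qubit, for example, may survive a sojourn of length $W$ only with probability $\exp(-\kappa W)$ [2]. The server often knows the sizes of its jobs much better than it knows how their value decays. It is therefore useful to have one discipline that works well for a whole family of rewards. We call a discipline *oblivious* if it does not use the reward function.

Sushmitha Shree, Mandal, Chatterjee and Jagannathan [1] showed that obliviousness costs nothing when all jobs arrive together: shortest job first maximizes every non-increasing reward. This paper determines how far that result extends to convex rewards when jobs arrive over time.

### A. Related work and Motivation

For arrivals over time, [1] introduces the oblivious discipline SPST, which performs well in simulations with fast decaying rewards. It is proved there to earn at least as much as first come first serve (FCFS) for equal sizes, a family of two-point interarrival distributions, and $\kappa\ge\ln2$. The authors point out that an optimal discipline may depend on the reward. They leave the general problem open.

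For linear rewards, shortest remaining processing time (SRPT) is optimal. Indeed, on every input it minimizes the number of unfinished jobs at every instant [3]. Convex rewards correspond to concave delay costs, which are harder. Minimizing $\sum_iW_i^p$ for $0<p<1$ is strongly NP-hard even offline [4].

The closest online results use a faster server. For weighted, twice differentiable concave costs, Im, Moseley and Pruhs [5] obtain the ratio $O(1/\epsilon^2)$ at speed $1+\epsilon$. Angelopoulos, Lucarelli and Thang [6] improve this to $1+1/\epsilon$. They also show that last come first serve (LCFS) minimizes a fractional version of a concave cost when jobs have equal densities. With weights, no constant ratio is possible at unit speed, even for linear costs [7], [8]. We work at unit speed with unweighted jobs, as in [1], and seek the exact constant.

That constant comes from *online bidding*, in which a player pays for increasing bids until one reaches a hidden target. The optimal ratios for that problem are $4$ for deterministic players and $e$ for randomized players [9]. We borrow its randomly shifted geometric grid. We also use the identity of [10] that counts jobs by integrating work against $x^{-2}$. Maintaining a backlog with a stream of jobs is a standard device in lower bounds; see [11].

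### B. Contributions

We consider guarantees of the form

$$\text{loss}\ \le\ c\cdot(\text{least possible loss})+C\cdot(\text{loss if no job waits}),$$

required for all arrival sequences and all convex non-increasing rewards.

1. For every finite set $\Sigma$ of integer sizes, we construct inputs that force $c\ge b(\Sigma)$, where $b(\Sigma)$ is the value of a bidding game on the reciprocal sizes. This holds for every $C$, against randomized offline schedules, and with exponential rewards alone. The values $b(\Sigma)$ approach $e$.
2. We give a deterministic online discipline, *deferred SRPT*, that achieves every $c>b(\Sigma)$. For unrestricted sizes it achieves $c=e+\epsilon$ with $C=O(\epsilon^{-2})$. Thus neither randomness nor knowledge of future arrivals improves the critical factor.
3. For slowly decaying exponential rewards, we give inputs on which the average reward of SPST tends to $0$ while that of deferred SRPT tends to $1$.
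4. For an exponential reward with known $\kappa$, a randomized online discipline achieves $c=2$ and $C=0$. Knowing the decay rate is therefore worth more than knowing the future.

### C. Organization

Section II describes the model. Section III proves the lower bound. Section IV presents deferred SRPT, examines other disciplines, and states the matching guarantee. Section V proves that guarantee from four lemmas, whose proofs are in the Appendix.

## II. System Model

A server works at unit rate and may preempt jobs at no cost. An input is a finite list of jobs indexed in order of arrival. Job $i$ arrives at time $r_i\ge0$, when its size $S_i>0$ becomes known. Its sojourn time is $W_i$. Time is continuous, but all results also hold in the slotted model of [1], where arrival times, sizes and switching times are integers.

Job $i$ earns $f(W_i)$, where $f:[0,\infty)\to\mathbb R$ is convex and non-increasing. Put $g(w)=f(0)-f(w)$. For a schedule $\pi$, define

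$$L_\pi=\sum_i g(W_i),\qquad L^*=\inf_\pi L_\pi,\qquad L_0=\sum_i g(S_i).$$

The infimum is over all schedules, chosen with full knowledge of the input and of $f$. Minimizing $L_\pi$ is the same as maximizing the accumulated reward. For $f(w)=\exp(-\kappa w)$, the loss is the expected number of erased qubits.

**Definition 1 (Asymptotic price).** For a set of sizes $\Sigma$, the price $c(\Sigma)$ is the infimum of all $c\ge0$ for which some oblivious discipline $\pi$ and some constant $C\ge0$ satisfy

$$\mathbb E[L_\pi]\le cL^*+CL_0\tag{1}$$

for every input with sizes in $\Sigma$ and every convex non-increasing $f$.

Since $L_0\le L^*$, inequality (1) always gives the ratio $c+C$. The bound on the ratio tends to $c$ as $L^*/L_0\to\infty$, that is, when the loss is mainly due to queuing.

**Definition 2 (Grouping).** A grouping of $\Sigma$ is a partition into groups, each of which is the intersection of $\Sigma$ with an interval. A random grouping has *cost at most $b$* if

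$$\mathbb E\sum_{G\succeq x}\frac{x}{\inf G}\le b\qquad\text{for all }x\in\Sigma.$$

Here $G\succeq x$ ranges over the group containing $x$ and all higher groups. The random grouping has *spread at most $\Gamma$* if $\sup G\le\Gamma\inf G$ for every group that can occur. For finite $\Sigma$, let $b(\Sigma)$ be the least cost of a random grouping.

Necessarily $b\ge1$ and $\Gamma\ge1$. In bidding terms, the bids are the numbers $1/\inf G$ and the target is $1/x$.

## III. Limits of Oblivious Disciplines

A server with a backlog of small jobs can finish them and hold back fewer, larger jobs instead. This exchange helps when rewards decay slowly. It hurts when they decay quickly, because the small jobs have already lost their value. Our construction presents this choice once for each size.

**Theorem 1.** *Let $\Sigma=\{x_1<\dots<x_m\}$ be a set of positive integers, and let $0\le c<b(\Sigma)$ and $C\ge0$. There is an input with integer arrival times and sizes in $\Sigma$, together with rates $\kappa_1,\dots,\kappa_m$, such that every random schedule of this input violates (1) for at least one reward $\exp(-\kappa_iw)$.*

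*Proof.* Take an integer $K\ge2$ and a positive multiple $B$ of $x_1\cdots x_m$. Put

$$T_i=BK^{2i},\qquad \tau_i=T_1+\dots+T_i,\qquad \kappa_i=K/T_i,$$

with $\tau_0=0$. A batch of $B/x_1$ jobs of size $x_1$ arrives at time $0$. During phase $i$, which is $[\tau_{i-1},\tau_i)$, a stream job of size $x_i$ arrives every $x_i$ time units, starting at $\tau_{i-1}$. Under any schedule, the jobs present at any time in phase $i$ have total size at least $B$, and each has size at most $x_i$.

*The optimum for rate $\kappa_i$.* Postpone the first $B/x_i$ stream jobs of phase $i$ to the end, and serve all other jobs by FCFS. The postponed jobs lose at most $B/x_i$ in total.

The batch and the earlier phases contain at most $B+\tau_{i-1}\le2T_i/K^2$ jobs. Each has sojourn time at most $2B$, so together they lose at most $4B/K$. They are finished at time $\tau_{i-1}+B$, and no later job that was not postponed has to wait. Bounding $L_0$ by $\kappa_i$ times the total work, we get

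$$L_0\le K^{2m},\qquad L^*\le B/x_i+4B/K+K^{2m}.\tag{2}$$

*An arbitrary schedule.* Suppose that a random schedule satisfies (1) for all $m$ rates. Inspect it at an independent uniform time in each phase. For $s\le l$, let $z_{sl}$ be $x_s/B$ times the expected number of jobs of size $x_s$ that are seen for the last time in phase $l$. The backlog gives

$$\sum_{s\le i\le l}z_{sl}\ge1\qquad(1\le i\le m).\tag{3}$$

A job with sojourn time $W$ is seen in some phase $l\ge i$ with probability at most $\min(1,2W/T_i)$. By concavity,

$$1-\exp(-\kappa_iW)\ge(1-e^{-K/2})\min(1,2W/T_i).$$

Summing over jobs and using (1) and (2) gives, for every $i$,

$$\sum_{l\ge i}\sum_{s\le l}\frac{x_i}{x_s}z_{sl}\le c':=\frac{c+4cx_m/K+(c+C)x_mK^{2m}/B}{1-e^{-K/2}}.\tag{4}$$

Choose $K$, and then $B$, so large that $c'<b(\Sigma)$.

By (3), $z$ is a fractional cover of $\{1,\dots,m\}$ by intervals $[s,l]$. Interval matrices are totally unimodular, so $z$ dominates a convex combination of integral covers. Each integral cover becomes a partition after deleting and shortening some intervals. Neither operation increases a left side of (4). We obtain a random grouping of cost at most $c'<b(\Sigma)$, a contradiction. ∎

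The next lemma evaluates the bound. Parts (a) and (b) are the bidding bounds of [9] in our notation.

**Lemma 1.**

*(a) For $\theta$ uniform on $[0,1)$, the groups $(e^{k-1+\theta},e^{k+\theta}]$, $k\in\mathbb Z$, form a random grouping of $(0,\infty)$ with cost $e$ and spread $e$.*

*(b) $b(\{1,\dots,m\})\to e$ as $m\to\infty$.*

*(c) For two sizes with ratio $r>1$, $b(\Sigma)=r^2/(r^2-r+1)$.*

*Proof.* (a) The ratio of $x$ to the lower end of its group is $e^U$, with $U$ uniform on $(0,1]$. The cost is therefore $\mathbb E[e^U]\sum_{j\ge0}e^{-j}=e$.

(b) Restricting the grouping in (a) gives $b(\Sigma)\le e$. For any grouping of $\{1,\dots,m\}$ into intervals $[s,l]$, put $\gamma_i=\sum_{[s,l]:\,l\ge i}1/s$. Let $\eta_m=\sum_{i\le m}1/i$. Since $\ln y\le y/e$,

$$\eta_m\le\sum_{[s,l]}\Big(\frac1s+\ln\frac ls\Big)\le\gamma_1+\frac1e\sum_{i=1}^m\gamma_i.$$

A random grouping of cost $b$ has $\mathbb E\gamma_i\le b/i$. Hence $b\ge\eta_m/(1+\eta_m/e)$, which tends to $e$.

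(c) Separate the two sizes with probability $p$. The costs at the smaller and larger size are $1+p/r$ and $r-(r-1)p$. Their maximum is least when they are equal, which gives the formula. ∎

## IV. Attaining the Limit

### A. Deferred SRPT (DSRPT)

Fix a random grouping of cost at most $b$ and spread at most $\Gamma$.

**Definition 3 (Virtual queue).** For a fixed grouping, consider the discipline that serves the lowest group with unfinished work and uses preemptive LCFS within that group. Jobs are grouped by their original sizes. Let $q_i(t)$ be the remaining work of job $i$ at time $t$, averaged over the random grouping, with $q_i(t)=0$ before its arrival. The functions $q_i$ describe a time-shared, work conserving schedule, called the virtual queue.

The virtual queue is a deterministic function of past arrivals. For the grouping in Lemma 1(a), the average is a finite sum, since only finitely many partitions of the jobs occur.

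The virtual queue may leave many jobs partly served. The real server therefore uses it only to decide how much work of each size to defer. Fix an integer $n\ge1$ and put

$$\beta=1+1/n,\qquad a_k=\beta^k\quad(k\in\mathbb Z),\qquad M=n\Gamma.$$

*Class $k$* consists of the jobs with original size in $(a_{k-1},a_k]$. Let $v_k(t)$ be the sum of $q_i(t)$ over this class.

**Definition 4 (Deferred SRPT).** Each class has a stack of *held* jobs, whose total size is denoted by $h_k(t)$.

1. An arriving job is pushed onto the stack of its class.
2. Whenever stack $k$ is nonempty and $v_k-h_k\le(M+1)a_k$, its top job is popped and becomes *active*. At any instant, pushes precede pops.
3. The server runs SRPT on the active jobs.

An arrival leaves $v_k-h_k$ unchanged, virtual service decreases it, and a pop increases it by at most $a_k$. Consequently,

$$0\le v_k-h_k\le(M+2)a_k,\qquad v_k-h_k\ge Ma_k\ \text{ if }h_k>0.\tag{5}$$

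In the slotted model, step 2 is performed only at slot boundaries. Then (5) still holds, since within a slot the virtual work of a nonempty class falls by at most $1\le a_k$.

DSRPT is work conserving. Its unfinished work is at least $\sum_kv_k$, and this exceeds $\sum_kh_k$ whenever some job is held.

### B. Performance of SPST and other disciplines

SPST serves the job whose age plus remaining size is least. It was designed for fast decay. Under slow decay, it can lose almost everything on inputs where almost nothing needs to be lost. The same is true of several classical disciplines, including preemptive shortest job first (PSJF). As in [1], ties go to the earliest arrival.

**Proposition 1.** *For each of SPST, LCFS, FCFS, SRPT and PSJF, and each integer $m\ge2$, there are an integer input and an exponential reward for which the average reward is at most $2/m+e^{-m}$, while the optimum is at least $1-2/m$. Hence none of these disciplines satisfies (1) for all integer sizes with finite $c$ and $C$.*

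*Proof.* For SPST and LCFS, take $\kappa=m^{-5}$. Let $m^4$ unit jobs arrive at time $0$, and let a job of size $m^3$ arrive at each time $jm^3$, $1\le j\le m^3$. Both disciplines serve every large job on arrival. All but $m^3$ of the unit jobs then have sojourn time above $m^6$. Under FCFS, every sojourn time is at most $m^4$.

For the other three disciplines, take $\kappa=1/m$. Let $m^2$ unit jobs arrive at time $0$, and one more at each time $1,\dots,m^3$. These disciplines give every later job sojourn time $m^2$, whereas LCFS gives it sojourn time $1$. ∎

### C. Analytical guarantee

**Theorem 2.** *Let DSRPT use a random grouping of $\Sigma$ with cost at most $b$ and spread at most $\Gamma$. For every input with sizes in $\Sigma$ and every convex non-increasing reward,*

$$L_{\mathrm{DSRPT}}\le\Big(1+\frac1n\Big)^2b\,L^*+145\,n^2\Gamma^4L_0.$$

We have not optimized the additive constant. With the grouping of Lemma 1(a) and any fixed $n$, DSRPT earns average reward $1-O(1/m)$ on the inputs of Proposition 1.

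Every grouping of a finite set $\Sigma$ has spread at most $\max\Sigma/\min\Sigma$. Theorems 1 and 2 and Lemma 1 therefore give our main result.

**Corollary 1.** *For every finite set $\Sigma$ of positive integers, $c(\Sigma)=b(\Sigma)$. Moreover,*

$$c(\mathbb N)=c\big((0,\infty)\big)=e.$$

*These values are the same for deterministic online disciplines and for randomized offline ones. They do not change if (1) is required only for exponential rewards.*

For example, the price is $1$ for equal sizes and $4/3$ for sizes $1$ and $2$.

**Remark 1.** The upper bound carries over to the stable stochastic model of [1]. All work conserving disciplines have the same busy periods, and DSRPT starts afresh in each. Let $f$ be bounded, convex and non-increasing, and let $\bar r_\pi$ be the long-term average reward of a stationary work conserving discipline $\pi$. Summing Theorem 2 over busy periods gives

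$$f(0)-\bar r_{\mathrm{DSRPT}}\le\beta^2b\,\big(f(0)-\bar r_\pi\big)+145\,n^2\Gamma^4\,\mathbb E[g(S_1)].$$

A server that knows the decay rate can beat the factor $e$.

**Proposition 2.** *For $f(w)=\exp(-\kappa w)$ with $\kappa$ known, a randomized online discipline satisfies $\mathbb E[L_\pi]\le2L^*$ on every input.*

*Proof.* Cut the time axis at the points of a Poisson process of rate $\kappa$. Jobs arriving between consecutive cuts form an epoch. Serve the latest unfinished epoch by SRPT.

Let $E_i$ be the time from $r_i$ to the next cut. Let $W_i'$ be the sojourn time of job $i$ when all cuts after $r_i$ are deleted. Then $W_i'$ is independent of $E_i$, and the two schedules agree until $r_i+E_i$. Hence $\mathbb P(W_i>E_i)=\kappa\,\mathbb E\min(W_i,E_i)$. Since $g(W_i)\le\mathbf 1\{W_i>E_i\}+\kappa\min(W_i,E_i)$,

$$\mathbb E[L_\pi]\le2\kappa\int\mathbb E[J(t)]\,dt,$$

where $J(t)$ counts the unfinished jobs that arrived since the last cut.

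These jobs have been served by SRPT as if they were alone. By [3], any fixed schedule $\sigma$ has at least $J(t)$ of them unfinished. Thus $\mathbb E[J(t)]\le\sum_i\exp(-\kappa(t-r_i))$, summed over the jobs present at $t$ under $\sigma$. Integration gives $\mathbb E[L_\pi]\le2L_\sigma$. ∎

## V. Proof of Theorem 2

Fix an input and any comparison schedule $\sigma$ that finishes all jobs. We prove the inequality with $L_\sigma$ in place of $L^*$.

On $(0,\infty)$, the concave function $g$ is a nonnegative mixture of the constant $1$, the function $w$, and the functions $\min(w,d)$ for $d>0$. The inequality is linear in $g$ and trivial for constants. Since the input is finite, the case $g(w)=w$ follows by taking $d$ large. We may therefore assume

$$g(w)=\min(w,d).$$

**Definition 5 (Young and old jobs).** At time $t$, job $i$ is *young* if $t-d<r_i\le t$, and *old* if $r_i\le t-d$.

Let $N(t)$ and $N_\sigma(t)$ count the unfinished young jobs under DSRPT and $\sigma$. Then

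$$L_{\mathrm{DSRPT}}=\int N(t)\,dt,\qquad L_\sigma=\int N_\sigma(t)\,dt.$$

All processes below are right-continuous and vanish at negative times. For $x>0$, we use the following notation.

- $\hat x$ is the least grid point $a_k\ge x$.
- $Q_x(t)=\sum_{S_i\le x}q_i(t)$ is the virtual work of jobs of size at most $x$.
- $Z_x(t)$ is the workload of a work conserving queue fed only by jobs of size at most $x$.
- $R_x(t)$ is the workload at time $t$ of such a queue fed only by those of these jobs that are young at $t$.

Both $Z_x$ and $R_x$ are non-decreasing in $x$. Serving the queue $Z_x$ by preemptive LCFS shows that

$$R_x(t)=Z_x(t)-\inf_{t-d\le s\le t}Z_x(s).\tag{6}$$

Define the fractional number of young virtual jobs, and a benchmark for it, by

$$F(t)=\sum_{i\text{ young}}\frac{q_i(t)}{S_i},\qquad H(t)=\int_0^\infty\frac{R_x(t)}{x^2}\,dx.$$

Let $Y_x(t)$ be the total original size of the young jobs of size at most $x$ that are unfinished under $\sigma$. A job of size $S$ contributes $\int_S^\infty Sx^{-2}dx=1$ to the integral below, so

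$$Y_x(t)\ge R_x(t),\qquad N_\sigma(t)=\int_0^\infty\frac{Y_x(t)}{x^2}\,dx\ge H(t).\tag{7}$$

The first lemma is the only place where the cost of the grouping enters.

**Lemma 2.** $\int F(t)\,dt\le b\int H(t)\,dt$.

The next lemma shows that deferring jobs creates extra work below a given size only when the virtual queue has a large backlog there.

**Lemma 3.** *Fix $t$ and $x>0$, and consider the jobs present under DSRPT with remaining size at most $x$.*

*(a) Their total remaining size is at most $x+\max\{Z_x(t),\,Q_{\hat x}(t)-nx\}$.*

*(b) The active ones have total remaining size at most $7n^2\Gamma\hat x$.*

Bounds of this form can be turned into bounds on the number of jobs with almost no loss.

**Lemma 4.** *Let $0<\rho_1\le\dots\le\rho_m$ and $0<p_1\le\dots\le p_l$, where either list may be empty. Put $U(x)=\sum_{p_j\le x}p_j$, and let $V\ge U$ be non-decreasing on $(0,\infty)$. Suppose that, for every $i$,*

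$$\rho_1+\dots+\rho_{i-1}\le\max\{U(\rho_i),\,V(\rho_i)-n\rho_i\}.$$

*Then $m\le1+\beta\int_0^\infty V(x)x^{-2}dx$.*

Lemmas 3 and 4 yield the key estimate. The main cost of rounding the virtual queue is charged to $N_\sigma-H$, the part of the comparison schedule's loss that Lemma 2 has not used.

**Lemma 5.** *At every time $t$,*

$$N(t)\le\beta^2F(t)+\beta\big(N_\sigma(t)-H(t)\big)+48n^2\Gamma^3.$$

*Proof of Theorem 2.* Let $\mathcal T$ be the set of times at which DSRPT has an unfinished job of original size at most $d$. We first bound its length.

If such a job is active, the server works on a job with remaining size at most $d$. This happens for total time at most $\sum_i\min(S_i,d)=L_0$.

If such a job is held, then $Q_{2d}>0$ by (5). Claim 1(a) in the Appendix gives $Z_{2\Gamma d}>0$. This happens for total time $\sum_{S_i\le2\Gamma d}S_i\le2\Gamma L_0$. Hence $|\mathcal T|\le3\Gamma L_0$.

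Outside $\mathcal T$, only jobs of size above $d$ contribute to $N$, and their contribution to $\int N$ is at most $L_0$. Integrating Lemma 5 over $\mathcal T$ and using (7) gives

$$L_{\mathrm{DSRPT}}\le\beta^2\int F+\beta\Big(L_\sigma-\int H\Big)+145n^2\Gamma^4L_0.$$

By Lemma 2, (7) and $b\ge1$, the first two terms sum to at most $\beta^2bL_\sigma$. ∎

## VI. Conclusion

With a single batch, one discipline is optimal for all rewards. With arrivals over time and convex non-increasing rewards, the asymptotic price of using one discipline is exactly $e$, and it is $b(\Sigma)$ for each finite set $\Sigma$ of integer sizes. Deferred SRPT approaches these values without randomness or knowledge of the future.

Two questions remain open. We have not determined the best factor when $C=0$; for unrestricted sizes, our results show that it is finite and at least $e$. Our lower bound also uses sizes that grow over time, so the price for i.i.d. inputs may be smaller.

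## Appendix

Let $A_x[s,t]$ be the total size of the jobs of size at most $x$ that arrive in $[s,t]$.

**Claim 1.** *The virtual queue has the following properties.*

*(a) $Z_x\le Q_x\le Z_{\Gamma x}$.*

*(b) While $Z_x>0$, it serves only jobs of size at most $\Gamma x$.*

*(c) $Q_x(t)\ge Q_x(s-)+A_x[s,t]-(t-s)$ for $s\le t$. The same holds with $Z_x$ in place of $Q_x$.*

*Proof.* Every schedule has at least $Z_x$ unfinished work from jobs of size at most $x$. This gives the first inequality in (a).

Now fix a grouping. The groups that meet $(0,x]$ contain only sizes at most $\Gamma x$, and they have priority over all other groups. Their workload is therefore at most $Z_{\Gamma x}$, and one of them is in service whenever $Z_x>0$. Averaging over groupings proves (a) and (b).

Part (c) holds because the service rate is at most one. ∎

### A. Proof of Lemma 2

Put $D_x(t)=Z_x(t-d)-\inf_{t-d\le s\le t}Z_x(s)$. By (6), $R_x(t)-D_x(t)=Z_x(t)-Z_x(t-d)$, which integrates to zero. Thus

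$$\Phi(x):=\int R_x(t)\,dt=\int D_x(t)\,dt.$$

The function $\Phi$ is a non-decreasing step function, with jumps $\Delta_y\ge0$ at the sizes $y$ in the input. Hence $\int H=\sum_y\Delta_y/y$.

Fix a grouping, and write $\tilde q_i(t)$ for the remaining work of job $i$ under the corresponding discipline in Definition 3. Let $G$ be a group containing an input size, and let $x_G$ be its largest input size. Jobs of size at most $x_G$ have priority over all others, so their total remaining work is $Z_{x_G}$.

Let $o_G(t)$ be the work done during $[t-d,t]$ on jobs of $G$ that are old at $t$. Suppose that one of them is in service at a time $s$ in this window. Then the lower groups and the young jobs of $G$ have no work present. So $Z_{x_G}(s)$ consists only of old work of $G$. It is therefore at most $Z_{x_G}(t-d)$ minus the old work of $G$ done during $[t-d,s]$. Letting $s$ approach the end of the last such service period gives

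$$o_G(t)\le D_{x_G}(t).$$

For each job,

$$\int_{r_i}^{r_i+d}\tilde q_i(t)\,dt=\int_{r_i+d}^\infty\big(\tilde q_i(t-d)-\tilde q_i(t)\big)\,dt.$$

Summing over the jobs of $G$, we obtain

$$\sum_{i:\,S_i\in G}\int_{r_i}^{r_i+d}\frac{\tilde q_i(t)}{S_i}\,dt\le\frac{\int o_G(t)\,dt}{\inf G}\le\frac{\Phi(x_G)}{\inf G}.$$

Now sum over groups and average over groupings:

$$\int F\le\sum_y\Delta_y\,\mathbb E\sum_{G\succeq y}\frac1{\inf G}\le b\sum_y\frac{\Delta_y}{y}=b\int H.\qquad∎$$

### B. Proof of Lemma 3

Let $P_x(t)$ be the total size of held jobs of size at most $x$. Let $Z_x'(t)$ be the workload of a work conserving queue that receives each job of size at most $x$ when DSRPT makes it active.

We first recall the standard SRPT bound: active jobs with remaining size at most $x$ have total remaining size at most

$$x+Z_x'(t).\tag{8}$$

To see this, let $s$ be the start of the current period during which such jobs are present. The server works on them throughout $[s,t]$. At most one larger job reaches remaining size $x$ at time $s$, and none does so later in the period. All other additions are activations of jobs of size at most $x$. Their total size minus $t-s$ is at most $Z_x'(t)$.

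The jobs of size at most $x$ activated in $[s,t]$ have total size $P_x(s-)+A_x[s,t]-P_x(t)$. The usual formula for the workload therefore gives

$$P_x(t)+Z_x'(t)=\sup_{s\le t}\big\{P_x(s-)+A_x[s,t]-(t-s)\big\}.\tag{9}$$

(a) Fix $s$, and consider the stacks with $a_k\le\hat x$ that are nonempty just before $s$.

*Case 1: all of them have $a_k\le x/\Gamma$.* By (5) and Claim 1(a),

$$P_x(s-)\le Q_{x/\Gamma}(s-)\le Z_x(s-).$$

By Claim 1(c), the term in braces in (9) is at most $Z_x(t)$.

*Case 2: one of them has $a_k>x/\Gamma$.* By (5),

$$P_x(s-)\le Q_{\hat x}(s-)-Ma_k\le Q_{\hat x}(s-)-nx.$$

By Claim 1(c), the term in braces is at most $Q_{\hat x}(t)-nx$.

Adding the held work $P_x(t)$ to (8) now proves (a).

(b) Apply (9) at $\hat x$. Since $P_{\hat x}\le Q_{\hat x}$, Claim 1(c) and (5) give

$$Z_x'(t)\le Z_{\hat x}'(t)\le Q_{\hat x}(t)-P_{\hat x}(t)\le(M+2)\sum_{a_k\le\hat x}a_k.$$

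The last expression equals $(M+2)(n+1)\hat x\le6n^2\Gamma\hat x$. Together with (8), this proves (b). ∎

### C. Proof of Lemma 4

Give each point $z>0$ the density

$$w(z)=\int_0^\infty\mathbf 1\{V(x)\ge z\}\,x^{-2}dx.$$

The total weight is $\omega=\int_0^\infty V(x)x^{-2}dx$. If $z\le V(x)$, then $w(z)\ge1/x$. So every subinterval of $[0,V(x)]$ of length $\lambda x$ has weight at least $\lambda$.

Write $s_i=\rho_1+\dots+\rho_i$ and $y_j=p_1+\dots+p_j$, with $s_0=y_0=0$. Since $y_j\le V(p_j)$, each interval $[y_{j-1},y_j]$ has weight at least $1$.

Call $i$ *light* if $s_{i-1}\le U(\rho_i)$, and *heavy* otherwise. If $i$ is light, then $[s_{i-1},s_i)$ contains some $y_j$. This is because the partial sums $y_j$ rise from $0$ to $U(\rho_i)$ in steps of at most $\rho_i$.

Scan the indices in increasing order. On reaching a heavy index $i$, form a *block* of the $n$ indices starting at $i$, or fewer if the list ends, and resume after it. Suppose that $k$ blocks are formed. The remaining indices are light and form at most $k+1$ maximal runs.

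- Assign to a block starting at $i$ the interval $[s_{i-1},s_{i-1}+n\rho_i]$. By hypothesis it lies in $[0,V(\rho_i)]$, so its weight is at least $n$. If the block has $n$ indices, this interval ends by $s_{i+n-1}$. Otherwise no index follows the block.
- Assign to a run $i,\dots,i'$ of $r$ indices the interval $[s_{i-1},s_{i'})$. It contains $r$ distinct points $y_j$, so its weight is at least $r-1$.

The assigned intervals have disjoint interiors. Hence $k\le\omega/n$, and

$$m\le\omega+k+1\le1+\beta\omega.\qquad∎$$

### D. Proof of Lemma 5

Fix $t$, and omit it from the notation where possible. Let $x^*$ be the least $x$ for which $\inf_{t-d\le s\le t}Z_x(s)>0$. Let $u$ be the largest grid point with $\Gamma u<x^*$, and let $u'$ be the least grid point with $u'\ge\Gamma x^*$. Then

$$u'/u\le\beta^2\Gamma^2\le4\Gamma^2.$$

If no such $x^*$ exists, take $u=u'$ to be a grid point above all input sizes.

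Call a job *small* if $S_i\le u$, *medium* if $u<S_i\le u'$, and *large* if $S_i>u'$. Split $F=F_{\rm s}+F_{\rm m}+F_{\rm l}$ accordingly. We count the unfinished young jobs of each type.

**Case 1 (large jobs).** By Claim 1(b), the virtual queue serves no large job during $[t-d,t]$. Each young large job thus has $q_i=S_i$. Their number is at most $F_{\rm l}$.

**Case 2 (medium jobs).** By Lemma 3(b), at most $7n^2\Gamma u'/u\le28n^2\Gamma^3$ active medium jobs have remaining size above $u$. At most one has remaining size at most $u$, since SRPT cannot bring a second job down to $u$ while the first is present.

Next, suppose that stack $k$ holds a young job, and let $j$ be the lowest one. The old jobs on the stack are exactly the jobs that were on it just before $r_j$. Split $v_k=v_k^{\rm old}+v_k^{\rm young}$. By (5), these old jobs have total size

$$h_k(r_j-)\ge v_k(r_j-)-(M+2)a_k\ge v_k^{\rm old}-(M+2)a_k.$$

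Also $h_k\le v_k-Ma_k$. The young jobs on the stack therefore have total size at most $v_k^{\rm young}+2a_k$. Each has size above $a_{k-1}$, so their number is at most $\beta v_k^{\rm young}/a_k+4$. The quantity $v_k^{\rm young}/a_k$ is at most the contribution of class $k$ to $F$.

There are $\log_\beta(u'/u)\le4n\Gamma^2$ medium classes. In total, the number of unfinished young medium jobs is at most

$$\beta F_{\rm m}+16n\Gamma^2+28n^2\Gamma^3+1.$$

**Case 3 (small jobs).** By the choice of $u$, the infimum of $Z_{\Gamma u}$ over $[t-d,t]$ is zero. This has two consequences. By (6), $Z_x=R_x$ for all $x\le u$. By Claim 1(a), every old small job has $q_i(t)=0$. Hence the function $\bar Q(x)=Q_{\min(\beta x,u)}$ satisfies

$$\int_0^\infty\bar Q(x)x^{-2}dx=\beta F_{\rm s}.\tag{10}$$

List the young jobs unfinished under $\sigma$ in increasing order of original size. Keep the shortest initial segment whose total size is at least $R_u$. Since $Y_u\ge R_u$, this segment exists and contains only small jobs. Let $U(x)$ be the total size of its jobs of size at most $x$. Then

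$$R_x\le U(x)\le Y_x\quad(x\le u),\qquad U(x)\le R_u+u\quad(x>u).\tag{11}$$

The first inequality holds because $U(x)$ equals either $Y_x$ or the total size of the segment.

Put $V=\max\{U,\bar Q\}$. Let $\rho_1\le\dots\le\rho_m\le u$ be the remaining sizes of the small jobs present under DSRPT. For $x\le u$, we have $Z_x\le U(x)$ and $Q_{\hat x}\le\bar Q(x)$. Lemma 3(a), applied at $x=\rho_i$, therefore gives the hypothesis of Lemma 4.

By Claim 1(a), $\bar Q(x)\ge R_{\min(x,u)}$. Together with (11), this yields

$$V(x)\le\bar Q(x)+\begin{cases}Y_x-R_x,&x\le u,\\ u,&x>u.\end{cases}$$

Integrating and using (7) and (10), we obtain

$$\int_0^\infty V(x)x^{-2}dx\le\beta F_{\rm s}+(N_\sigma-H)+1.$$

Lemma 4 now gives $m\le\beta^2F_{\rm s}+\beta(N_\sigma-H)+3$.

Adding the three cases proves the lemma, since $16n\Gamma^2+28n^2\Gamma^3+4\le48n^2\Gamma^3$. ∎
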